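# Distributionally Robust Constrained Reinforcement Learning without a Fail State: The Value of Observing Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2024) solve distributionally robust constrained RL (DRC-RL) with R-contamination uncertainty by shortening the horizon, provided that the model has a fail state. We remove the fail state and ask what the agent gains from an *alarm*, a bit that reports whether the last transition was contaminated. The alarm is worthless without constraints, and it is worthless with a fail state. In general, we show that it separates linear programming from undecidability. With the alarm, DRC-RL is a linear program of polynomial size for any number of constraints. Without it, exact DRC-RL over history-dependent policies is undecidable with a single constraint, for every rational discount factor $\gamma$ and contamination level $\beta$ in $(0,1)$. We also determine the alarm's worth in normalized reward. With $m\ge1$ constraints, $\beta\le 1/2$ and $N=\gamma\beta/(1-\gamma)$, its largest possible value is $\Theta(\min\{N,1,\sqrt{\log(m+1)/N}\})$. Efficient policies that use no alarm attain the upper bound.

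## 1 Introduction

A deployed policy often has to meet safety or budget requirements under dynamics that differ from its training model. DRC-RL formalizes this task by evaluating the reward and each constraint under their own worst-case dynamics. A standard description of the mismatch is R-contamination: each transition follows the nominal model with probability $1-\beta$ and is chosen by an adversary otherwise (Wang et al., 2022).

Zhang et al. (2024) show that greedy policies solve this problem once $\gamma$ is replaced by $\gamma(1-\beta)$. Their reduction needs a *fail state*, an absorbing state that is worst for the reward and for all constraints at once. For general uncertainty sets they rule out a greedy contraction operator, and they suggest that state augmentation might help. Many tasks have no fail state. Termination, for example, is the worst outcome for a reward but the best one for a fuel budget.

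We study the role of this assumption through the agent's information. A fail state makes the worst contamination easy to recognize. Without one, the adversary can move the system to a state that it might have reached anyway. This leads to our question: *what is it worth to know which transitions were contaminated?* Such knowledge is available when contamination models an operator override or a logged reset.

Our contributions are as follows.

- In Section 3 we give an exact formula for all guarantees achievable with an alarm. It yields a linear program with a shortened horizon and needs no fail state.
- In Section 4 we determine the worst-case loss from removing the alarm, up to a universal constant, jointly in the horizon, the contamination level and the number of constraints.
- In Section 5 we prove that the exact problem without an alarm is undecidable with one constraint. In particular, no terminating algorithm implements the Best-response subroutine over history-dependent policies.

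**Notation.** We write $\Delta(\mathcal S)$ for the distributions on $\mathcal S$ and $\mathbf 1$ for the all-ones vector. We identify a state with the point mass on it. Inequalities and minima of vectors are coordinatewise, and $\log$ is the natural logarithm.

## 2 Preliminaries and Problem Formulation

**Contaminated Markov Decision Process.** An instance has finite spaces $\mathcal S$ and $\mathcal A$, a nominal kernel $P^o$, an initial distribution $\mu$, parameters $\gamma,\beta\in(0,1)$, and a reward vector $r:\mathcal S\times\mathcal A\to[0,1]^k$. Here $k=m+1$. The first coordinate is the objective and the others define the constraints.

At time $t$, a policy $\pi$ draws $a_t$ given the history $(s_0,a_0,\dots,s_t)$. An adversary $\xi$ sees this history and $a_t$, and selects $q_t\in\Delta(\mathcal S)$. An independent coin with bias $\beta$ then decides whether $s_{t+1}$ is drawn from $q_t$ or from $P^o_{s_t,a_t}$. The normalized robust values are

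$$V_i^\pi(\mu)=\inf_\xi\ (1-\gamma)\,\mathbb E^{\pi,\xi}\sum_{t\ge0}\gamma^t r_i(s_t,a_t).$$

This is the dynamic model of Iyengar (2005). On stationary policies it agrees, up to normalization, with the definition of Zhang et al. (2024). We allow history dependence because Markov policies can be suboptimal in DRC-RL (Ganguly and Ghosh, 2025).

Put $\delta=\gamma(1-\beta)$, and let $\pi[s,a]$ be the continuation of $\pi$ after $(s,a)$. Conditioning on the first step gives

$$V^\pi(s)=\sum_a\pi(a|s)\Big[(1-\gamma)r(s,a)+\delta\sum_{s'}P^o_{s,a}(s')V^{\pi[s,a]}(s')+\gamma\beta\min_{s'}V^{\pi[s,a]}(s')\Big].\tag{1}$$

**Distributionally Robust Constrained RL.** The problem is

$$\max_\pi V_1^\pi(\mu)\quad\text{s.t.}\quad V_i^\pi(\mu)\ge\tau_i,\quad 2\le i\le k.\tag{2}$$

Its *Best-response* problem is $\max_\pi\langle\lambda,V^\pi(\mu)\rangle$ for given $\lambda\ge0$. Both are described by the achievable set

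$$X(\mu)=\{x\in\mathbb R^k:x\le V^\pi(\mu)\text{ for some }\pi\}.$$

Policies form a compact product of simplices, and $V^\pi$ is a uniform limit of continuous finite-horizon values. Hence the maxima are attained whenever the problem is feasible.

In the model *with an alarm*, histories also contain the past coins. We write $X^{\rm al}(\mu)$ for its achievable set. The value of the alarm is

$$\mathrm{gap}=\inf\{\varepsilon\ge0:X^{\rm al}(\mu)-\varepsilon\mathbf 1\subseteq X(\mu)\}.$$

Thus every guarantee available with the alarm can be kept without it, up to a loss of $\mathrm{gap}$ in the objective and in each constraint.

**The Shortened Horizon.** Define

$$N=\frac{\gamma\beta}{1-\gamma},\qquad \kappa=\frac{\gamma\beta}{1-\delta}=\frac N{1+N}.$$

The number $N$ is the expected discounted count of contaminated transitions.

Let $U(\nu)$ be the set of vectors dominated by $(1-\delta)\mathbb E^\pi\sum_t\delta^tr(s_t,a_t)$ for some $\pi$, in the *nominal* model started from $\nu$. By Altman (1999), stationary policies suffice, and $U(\nu)$ is the downward closure of $\{\sum_{s,a}d(s,a)r(s,a):d\in\mathcal D(\nu)\}$, where

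$$\mathcal D(\nu)=\Big\{d\ge0:\ \sum_a d(s',a)=(1-\delta)\nu(s')+\delta\sum_{s,a}P^o_{s,a}(s')d(s,a)\ \ \forall s'\Big\}.$$

We write $v_\lambda$ for the optimal normalized value function of this nominal model with scalar reward $\langle\lambda,r\rangle$.

## 3 DRC-RL with Observed Contamination

With an alarm, the shortened horizon remains exact in the absence of a fail state. The proofs for this section are in Appendix A.

**Theorem 3.1.** *For every instance,*

$$X^{\rm al}(\mu)=(1-\kappa)\,U(\mu)+\kappa\bigcap_{s\in\mathcal S}U(s).$$

*Each point is achieved with $|\mathcal S|+1$ stationary policies. The agent follows $\pi_\mu$ until the first alarm, and switches to $\pi_s$ whenever an alarm leaves it at $s$.*

**Corollary 3.2.** *With an alarm, problem (2) is the polynomial-size linear program that maximizes $x_1$ subject to $x_i\ge\tau_i$ for $i\ge2$ and*

$$x=(1-\kappa)\sum d_\mu r+\kappa y,\qquad d_\mu\in\mathcal D(\mu),\qquad y\le\sum d_s r,\quad d_s\in\mathcal D(s)\quad\forall s,$$

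*where the sums run over state-action pairs. The Best-response value is*

$$(1-\kappa)v_\lambda(\mu)+\kappa\min\Big\{\sum_s v_{\lambda^s}(s):\ \lambda^s\ge0,\ \sum_s\lambda^s=\lambda\Big\}.$$

The last formula divides the multiplier among the possible landing states, and each term is the value of an ordinary greedy policy.

Suppose that a fail state exists. Then $\bigcap_sU(s)=\{y:y\le0\}$, so following $\pi_\mu$ forever achieves the same guarantees as switching. This recovers the reduction of Zhang et al. (2024) and shows that $\mathrm{gap}=0$ under their assumption. The gap also vanishes when $m=0$, because one stationary policy is then optimal from every state.

Two questions remain for all other instances.

- **(Q1)** How much of the guarantee in Theorem 3.1 survives without the alarm?
- **(Q2)** Can some other method solve the problem without the alarm exactly?

## 4 DRC-RL with Hidden Contamination

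We answer (Q1) by updating the multiplier along the trajectory. The proofs for this section are in Appendix B.

> **Algorithm 1: Greedy control with a running multiplier**
>
> **Input:** $y\in[0,1]^k\cap\bigcap_sU(s)$. Set $\alpha=\sqrt{2(1-\gamma)(1-\delta)\log k/3}$.
>
> For $t=0,1,\dots$:
> 1. Define $\lambda_t\in\Delta(\{1,\dots,k\})$ by $\lambda_{t,i}\propto\exp\big(-\alpha\sum_{u<t}(r_i(s_u,a_u)-y_i)\big)$.
> 2. Play $a_t\in\arg\max_a\{(1-\delta)\langle\lambda_t,r(s_t,a)\rangle+\delta\langle P^o_{s_t,a},v_{\lambda_t}\rangle\}$.

The target $y$ comes from the linear program in Corollary 3.2. Each step solves one nominal, unconstrained MDP and uses no alarm.

**Proposition 4.1.** *For $k\ge2$, Algorithm 1 satisfies*

$$V^\pi(\mu)\ge y-\sqrt{6\log k/(1+N)}\,\mathbf 1.$$

For small $N$, one can instead follow $\pi_\mu$ forever. The better of these two policies has the optimal worst-case loss, up to a constant.

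**Theorem 4.2.** *Let $k\ge2$ and $\mathcal E=\min\{N,1,\sqrt{\log k/N}\}$.*

1. *Every instance has $\mathrm{gap}\le4\mathcal E$.*
2. *For every $k$, every $\gamma$ and every $\beta\le1/2$, some instance with two actions and $2\lfloor\log_2k\rfloor+1$ states has $\mathrm{gap}\ge\mathcal E/400$.*

The worst-case value of the alarm is therefore not monotone in $N$. Rare contamination has little effect, and frequent contamination can be offset by watching the accumulated rewards. In the range $1\lesssim N\lesssim\log k$, the alarm can be worth a constant fraction of the reward range. This range includes contamination levels $\beta$ of order $1-\gamma$ at long horizons.

## 5 On the Undecidability of DRC-RL without a Fail State

The answer to (Q2) is negative. The proofs for this section are in Appendix C.

**Theorem 5.1.** *Fix rational $\gamma,\beta\in(0,1)$. For each task below, there is a fixed rational instance with one constraint and no alarm on which no algorithm performs the task.*

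1. *Given rationals $\tau_2$ and $v$, with (2) strictly feasible, decide whether the optimal value of (2) is at least $v$.*
2. *Given rational $\lambda\ge0$ and $v$, decide whether the Best-response value is at least $v$.*
3. *Given rational $\lambda\ge0$, output an action that some best response plays with positive probability at time zero.*

*The same holds for deterministic history-dependent policies, and for their mixtures valued by averaging robust values as in Zhang et al. (2024).*

Zhang et al. (2024, Section 5) exclude one class of operators on the original state space. Part 3 excludes every terminating exact method over history-dependent policies, including any method that builds and solves a finite augmented model. The theorem does not obstruct approximation. For instance, truncating the horizon approximates the Best-response value to any accuracy.

In the proof, the optimal trade-off between reward and constraint lies below a parabola. It touches the parabola at a specified point exactly when a counter machine runs forever. The counters change when one objective's adversary secretly adds probability to a nominal successor. An alarm would distinguish these arrivals from nominal ones.

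**Corollary 5.2.** *(i) Theorem 5.1 also holds for $(s,a)$-rectangular total variation balls of radius $\beta$. (ii) Under R-contamination, feasibility of two upper bounds on nonnegative costs is undecidable, even if there is an absorbing state with zero reward and zero costs.*

Part (ii) shows that a terminal state does not serve as a fail state when the constraints are budgets.

## 6 Related Works

**Related work on DRC-RL.** The closest work is Zhang et al. (2024), whose shortened horizon we extend. Wang et al. (2022) treat contamination without a fail state and prove convergence to stationary points. Ma et al. (2025) exhibit a duality gap for stationary policies. Kitamura et al. (2026) prove NP-hardness for stationary policies with rectangular uncertainty and a growing number of constraints. Ganguly and Ghosh (2025) use the same adversary model as ours and compete with policies that meet the constraint on every trajectory. Our results concern the unrestricted history-dependent optimum. To our knowledge, the alarm has not been studied, and undecidability has not been shown for contamination or total variation sets.

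**Multi-objective games.** For one objective, rectangular polytopic robust MDPs are equivalent to turn-based stochastic games (see Latha et al., 2026). Chen et al. (2013) prove undecidability for such games with several objectives and deterministic strategies. Brenguier and Forejt (2016) prove decidability for two discounted objectives with randomized strategies. This is consistent with Theorem 5.1, since a turn-based game shows the adversary's move to the agent. Undecidability is classical for partially observed MDPs (Madani et al., 2003), whereas our agent always observes the state.

**Techniques.** Algorithm 1 is an approachability strategy (Blackwell, 1956; Shimkin and Shwartz, 1993). Its analysis uses slowly changing exponential weights, as in online MDPs (Even-Dar et al., 2009). Our lower bound combines the hypercube method of Assouad (1983) with the gradual revelation of information in repeated games (Zamir, 1972; Aumann and Maschler, 1995). Lemma C.1 adapts the self-generation argument of Abreu et al. (1990). The encoding of counters by exponents follows Minsky (1967), and the self-affinity of a parabolic arc is classical.

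## 7 Conclusion

A fail state makes it unnecessary to detect contamination. Without one, an alarm gives an exact linear program, while hidden contamination makes the exact problem undecidable. Theorem 4.2 determines how far apart their guarantees can be.

Our two negative results use history-dependent adversaries, and we do not claim them for an adversary that fixes one kernel in advance. Other open directions are alarms with false positives and the best constants in Theorem 4.2.

## References

- D. Abreu, D. Pearce, E. Stacchetti (1990). Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica* 58.
- E. Altman (1999). *Constrained Markov Decision Processes*. Chapman & Hall.
- P. Assouad (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris* 296.
- R. Aumann, M. Maschler (1995). *Repeated Games with Incomplete Information*. MIT Press.
- D. Blackwell (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6.
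- R. Brenguier, V. Forejt (2016). Decidability results for multi-objective stochastic games. arXiv:1605.03811.
- N. Cesa-Bianchi, G. Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- T. Chen, V. Forejt, M. Kwiatkowska, A. Simaitis, C. Wiltsche (2013). On stochastic games with multiple objectives. *MFCS*.
- E. Even-Dar, S. Kakade, Y. Mansour (2009). Online Markov decision processes. *Math. Oper. Res.* 34.
- S. Ganguly, A. Ghosh (2025). Provably efficient sample complexity for robust CMDP. arXiv:2511.07486.
- G. Iyengar (2005). Robust dynamic programming. *Math. Oper. Res.* 30.
- T. Kitamura, A. Ghosh, A. Ayoub, T. D. Chu, C. Szepesvári (2026). Revisiting subgradient dominance in robust MDPs: counterexamples, hardness, and sufficient conditions. arXiv:2604.21177.
- D. Latha, D. Reji, D. Zikelic, S. Krishna (2026). Reward objectives for robust (PO)MDPs: a law-preserving equivalence with (partially observable) games. arXiv:2610.26568.
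- S. Ma, Z. Chen, Y. Zhou, H. Huang (2025). Rectified robust policy optimization for model-uncertain constrained reinforcement learning without strong duality.
- O. Madani, S. Hanks, A. Condon (2003). On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* 147.
- M. Minsky (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.
- H. Rogers (1967). *Theory of Recursive Functions and Effective Computability*. McGraw-Hill.
- N. Shimkin, A. Shwartz (1993). Guaranteed performance regions in Markovian systems with competing decision makers. *IEEE Trans. Automat. Control* 38.
- Y. Wang, F. Miao, S. Zou (2022). Robust constrained reinforcement learning. arXiv:2209.06866.
- S. Zamir (1972). On the relation between finitely and infinitely repeated games with incomplete information. *Int. J. Game Theory* 1.
- Z. Zhang, K. Panaganti, L. Shi, Y. Sui, A. Wierman, Y. Yue (2024). Distributionally robust constrained reinforcement learning under strong duality. *RLC*. arXiv:2406.15788.

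## A Proofs for Section 3: Observed Contamination

### A.1 Proof of Theorem 3.1

Let $T_0=0$, and let $T_1<T_2<\cdots$ be the times at which the state was drawn by the adversary. The increments are independent and geometric, so $\mathbb E\gamma^{T_j}=\kappa^j$.

Fix $\pi$ and $\xi$. Given the history at $T_j$, the next $u$ transitions are all nominal with probability $(1-\beta)^u$. The conditional expected normalized reward at times $T_j,\dots,T_{j+1}-1$ is therefore

$$\gamma^{T_j}\frac{1-\gamma}{1-\delta}\,u_j=\gamma^{T_j}(1-\kappa)u_j.$$

Here $u_j\in U(s_{T_j})$ is the shortened-horizon value of the behavior that $\pi$ prescribes until the next alarm. For $j=0$ we also average over $s_0$. This gives a vector $u_0\in U(\mu)$ that does not depend on $\xi$. The total expected reward vector is

$$(1-\kappa)u_0+(1-\kappa)\sum_{j\ge1}\mathbb E[\gamma^{T_j}u_j].\tag{3}$$

The weights in the second term sum to $(1-\kappa)\sum_{j\ge1}\kappa^j=\kappa$.

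Take $u\in U(\mu)$ and $y\in\bigcap_sU(s)$. Choose stationary policies $\pi_\mu$ and $\pi_s$ whose shortened-horizon values dominate $u$ from $\mu$ and $y$ from $s$, respectively. For the switching policy, (3) is at least $(1-\kappa)u+\kappa y$ against every adversary.

Conversely, suppose that $\pi$ guarantees $x$. Against the constant adversary $q_t\equiv s$, every $u_j$ with $j\ge1$ lies in the closed convex set $U(s)$. By (3) and downward closure, $(x-(1-\kappa)u_0)/\kappa\in U(s)$. This vector is the same for every $s$, so it lies in the intersection. ∎

### A.2 Proof of Corollary 3.2

Substituting the description of $U$ by $\mathcal D$ into Theorem 3.1 gives the linear program.

The support function of $U(s)$ is $v_\lambda(s)$ for $\lambda\ge0$ and $+\infty$ otherwise. By linear programming duality, the support function of a nonempty intersection of polyhedra is the minimum, over decompositions $\lambda=\sum_s\lambda^s$, of the sum of their support functions at the $\lambda^s$. Our intersection contains $0$, so the formula follows. ∎

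## B Proofs for Section 4: Hidden Contamination

### B.1 Proof of Proposition 4.1

Fix any adversary. Put $g_t=r(s_t,a_t)-y\in[-1,1]^k$ and

$$\varphi_\lambda=\frac{v_\lambda-\langle\lambda,y\rangle}{1-\delta}.$$

This is the optimal unnormalized $\delta$-discounted value of the reward $\langle\lambda,r-y\rangle$. Hence $\|\varphi_\lambda-\varphi_{\lambda'}\|_\infty\le\|\lambda-\lambda'\|_1/(1-\delta)$. Moreover, $\varphi_\lambda\ge0$ because $y\in U(s)$ for all $s$.

Consider the path $\lambda_i(u)\propto\lambda_{t,i}e^{-ug_{t,i}}$ for $0\le u\le\alpha$. Its derivative has $\ell_1$ norm $\sum_i\lambda_i(u)|g_{t,i}-\langle\lambda(u),g_t\rangle|\le1$. Thus $\|\lambda_{t+1}-\lambda_t\|_1\le\alpha$.

The greedy choice and $\varphi_{\lambda_t}\ge0$ give

$$\begin{aligned}\langle\lambda_t,g_t\rangle&=\varphi_{\lambda_t}(s_t)-\delta\langle P^o_{s_t,a_t},\varphi_{\lambda_t}\rangle\\&\ge\varphi_{\lambda_t}(s_t)-\gamma\,\mathbb E_t\varphi_{\lambda_t}(s_{t+1})\\&\ge\varphi_{\lambda_t}(s_t)-\gamma\,\mathbb E_t\varphi_{\lambda_{t+1}}(s_{t+1})-\frac{\alpha}{1-\delta},\end{aligned}$$

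where $\mathbb E_t$ conditions on the history through $a_t$. Telescoping yields

$$(1-\gamma)\sum_t\gamma^t\,\mathbb E\langle\lambda_t,g_t\rangle\ge-\frac\alpha{1-\delta}.$$

For losses in $[-1,1]$, exponential weights satisfy

$$\sum_{t=0}^T(\langle\lambda_t,g_t\rangle-g_{t,i})\le\frac{\log k}\alpha+\frac{\alpha(T+1)}2$$

for every sequence, every $T$ and every $i$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Multiply by $(1-\gamma)^2\gamma^T$, sum over $T$, and combine with the previous bound:

$$V_i^\pi(\mu)-y_i\ge-\frac{(1-\gamma)\log k}\alpha-\frac{3\alpha}{2(1-\delta)}=-\sqrt{\frac{6\log k}{1+N}}.\qquad∎$$

### B.2 Proof of Theorem 4.2, Part 1

By Theorem 3.1, every $x\in X^{\rm al}(\mu)$ satisfies $x\le(1-\kappa)u+\kappa y$ for some $u\in U(\mu)$ and $y\in\bigcap_sU(s)$, both in $[0,1]^k$.

By (3), following $\pi_\mu$ forever guarantees $(1-\kappa)u\ge x-\kappa\mathbf 1$. Hence $\mathrm{gap}\le\kappa\le\min\{N,1\}$.

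Also $x\le y+(1-\kappa)\mathbf 1$, so Proposition 4.1 gives

$$\mathrm{gap}\le\frac1{1+N}+\sqrt{\frac{6\log k}{1+N}}\le4\sqrt{\frac{\log k}N}.\qquad∎$$

### B.3 Proof of Theorem 4.2, Part 2

**The instance.** Let $d=\lfloor\log_2k\rfloor$. Index the reward coordinates by $\omega\in\{\pm1\}^d$, repeating some if $2^d<k$. The states are the initial state $b$ and the pairs $(j,\sigma)\in\{1,\dots,d\}\times\{\pm1\}$.

Put $\eta=\beta/(1-\beta)\le1$. In the nominal model, each $(j,\sigma)$ is absorbing. State $b$ moves to each $(j,\sigma)$ with probability $\eta/(2d)$ and otherwise stays. The actions *take* and *pass* affect only the rewards:

$$r_\omega(b,\cdot)=-\kappa/2,\qquad r_\omega((j,\sigma),\text{take})=\tfrac12-\sigma\omega_j,\qquad r_\omega((j,\sigma),\text{pass})=0.$$

These lie in $[-1/2,3/2]$, and we rescale them at the end.

Always passing shows that $0\in U((j,\sigma))$. Always taking has shortened-horizon value zero from $b$, because $\delta\eta/(1-\delta)=\kappa$. By Theorem 3.1, $0\in X^{\rm al}(b)$.

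**The adversaries.** Set $L=\lceil\sqrt{10N/d}\rceil$ and $\varepsilon=1/(2L)$. Let $Z_j$ count the transitions $b\to(j,+1)$ minus the transitions $b\to(j,-1)$, frozen once $|Z_j|=L$. Call $j$ *active* until then.

Away from $b$, adversary $\xi_\omega$ chooses $q=b$. At $b$, it puts mass $\varepsilon/d$ on $(j,\omega_j)$ for each active $j$, and the rest on $b$. The probability of the transition $b\to(j,\sigma)$ is then

$$\frac\beta{2d}\big(1+2\varepsilon\,\mathbb I\{j\text{ active},\ \sigma=\omega_j\}\big).$$

Given the history, no other transition probability depends on $\omega$.

**Taking is optimal on average.** Draw $\omega$ uniformly and run any policy without an alarm against $\xi_\omega$. The posterior of $\omega$ is proportional to $\prod_j(1+2\varepsilon)^{\omega_jZ_j/2}$. Therefore

$$|\mathbb E[\omega_j\mid\text{history}]|=\tanh\big(\tfrac12|Z_j|\log(1+2\varepsilon)\big)\le L\varepsilon=\tfrac12.$$

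At every state $(j,\sigma)$, the conditional expectation of $r_\omega$ under *take* is thus nonnegative. Actions do not influence the states. Hence always taking maximizes the average over $\omega$ of the return of $r_\omega$ against $\xi_\omega$.

**The return of always taking.** Fix $\omega$, and put $\varphi(b)=0$ and $\varphi(j,\sigma)=(\frac12-\sigma\omega_j)/(1-\delta)$. Let $A_t$ be the number of active indices. Substituting the transition probabilities gives

$$r_\omega(s_t,\text{take})+\gamma\,\mathbb E_t\varphi(s_{t+1})-\varphi(s_t)=-\frac{\kappa\varepsilon A_t}{2d}\,\mathbb I\{s_t=b\}.$$

Let $T$ be independent of the process, with $\mathbb P(T=t)=(1-\gamma)\gamma^t$. By telescoping, the normalized return equals

$$-\frac{\kappa\varepsilon}{2d}\sum_j\mathbb P(s_T=b,\ j\text{ active at }T).\tag{4}$$

Let $o=\mathbb P(s_T\ne b)$. The process leaves $b$ with probability at most $3\beta/2$ and returns with probability $\beta$. Thus $o\le\delta o+\frac32\gamma\beta(1-o)$. This gives $o\le\frac32\kappa(1-o)$, so $o\le3/5$.

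At each step, $\mathbb EZ_j^2$ grows by at most $\frac\beta d(1+\varepsilon+2(L-1)\varepsilon)\le2\beta/d$. Since $\beta\,\mathbb ET=N$, Markov's inequality gives

$$\mathbb P(j\text{ inactive at }T)\le\frac{2N}{dL^2}\le\frac15.$$

Each probability in (4) is therefore at least $1/5$. It follows that every policy has $V^\pi_\omega(b)\le-\kappa/(20L)$ for some $\omega$.

Rescaling the rewards to $[0,1]$ gives $\mathrm{gap}\ge\kappa/(40L)$. Finally, $\kappa\ge\min\{N,1\}/2$, $L\le4\max\{1,\sqrt{N/d}\}$ and $d\ge0.7\log k$. Hence

$$\mathrm{gap}\ge\frac{\min\{N,1,\sqrt{d/N}\}}{320}\ge\frac{\mathcal E}{400}.\qquad∎$$

## C Proofs for Section 5: Undecidability

Here $k=2$ and $\eta=\beta/(1-\beta)$, so $\gamma\beta=\delta\eta$. We omit the factor $1-\gamma$ from values and allow signed rewards. One positive affine change, common to both coordinates, restores the conventions of Section 2.

### C.1 Preliminary

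Every state has an action *quit*, with zero reward and a nominal transition to a state $z$. At $z$, this is the only action. We pad action sets with copies of quit.

An action is specified by its reward $r$ and its *edges* $(s_j,p_j)$. These list the distinct nominal successors $s_j\ne z$ and their probabilities $p_j>0$. The remaining probability goes to $z$. Define

$$F_{s,a}(x^1,\dots,x^l)=r+\delta\sum_jp_jx^j+\delta\eta\min(0,x^1,\dots,x^l).$$

**Lemma C.1.** *The following hold, with $s$ ranging over the states other than $z$.*

*(a) For every policy, $V^\pi(s)\le\sum_a\pi(a|s)F_{s,a}\big((V^{\pi[s,a]}(s_j))_j\big)$.*

*(b) Let the sets $R_s$ be nonempty, closed, convex and downward closed. If every $F_{s,a}$ maps $\prod_jR_{s_j}$ into $R_s$, then $V^\pi(s)\in R_s$ for all $\pi$.*

*(c) Let the sets $B_s$ be bounded. Suppose that each $x\in B_s$ equals $F_{s,a}(x^1,\dots,x^l)$ for some $a$ and some $x^j\in B_{s_j}$. Then each $x\in B_s$ is the robust value at $s$ of a deterministic policy.*

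*Proof.* The adversary can hold the process at $z$, so $V^\pi(z)\le0$. Part (a) now follows from (1).

For (b), let $\varepsilon\ge0$ be least such that $V^\pi(s)-\varepsilon\mathbf 1\in R_s$ for all $\pi$ and $s$. It is finite because values are bounded. Lowering all arguments of $F_{s,a}$ by $\varepsilon\mathbf 1$ lowers its value by at most $\gamma\varepsilon\mathbf 1$. By (a), $\varepsilon\le\gamma\varepsilon$, so $\varepsilon=0$.

For (c), the policy stores $x$ and plays the corresponding action. If the next state is $s_j$, it stores $x^j$. Otherwise it quits forever and earns exactly zero. The stored vectors and the true continuation values are bounded solutions of the same $\gamma$-contractive recursion. Hence they coincide. ∎

### C.2 Local Coordinates and Linear Actions

Let $\Phi(t)=(-t^2,t)$, and let $R$ be the downward closure of $\Phi([0,\infty))$. This set is closed and convex. For $t>0$, the point $\Phi(t)$ is the unique maximizer of $y_1+2ty_2$ on $R$. Consequently:

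**(E)** If $t>0$ and a convex combination of points of $R$ dominates $\Phi(t)$, then every point with positive weight equals $\Phi(t)$.

Fix an integer $\theta_1\ge\max\{2,1+3\eta\}$ and put $\theta_2=\theta_1+1$. Let $n$ be a sufficiently large integer, depending only on $\gamma$ and $\beta$.

Each state $s\ne z$ has a rational *scale* $c_s>0$ and a *type*, which determines an offset $o_s$. A value $x$ at $s$ has *local coordinates* $y$, defined by $x=c_s(o_s+y)$. For $y$ in the box $Q=[-4n,0]\times[0,2]$, the signs of $x$ are fixed by the type. The last column below assigns a matrix to an edge of probability $p$ that enters a state of that type.

| Type | Offset | Signs when $y\in Q$ | Edge matrix $D$ |
|---|---|---|---|
| 0 | $(4n,0)$ | $x\ge0$ | $\delta\,\mathrm{diag}(p,p)$ |
| 1 | $(0,0)$ | $x_1\le0\le x_2$ | $\delta\,\mathrm{diag}(p+\eta,p)$ |
| 2 | $(4n,-2)$ | $x_2\le0\le x_1$ | $\delta\,\mathrm{diag}(p,p+\eta)$ |

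The edge has *ratio* $\rho=D_{22}/D_{11}$ and *gain* $G=D_{22}^2/D_{11}$. Below, $Y$ denotes the output of $F_{s,a}$ in local coordinates.

**Terminal actions.** A terminal action with point $y$ has no edges and has reward $c_s(o_s+y)$, so $Y=y$. Quit is terminal with point $-o_s$. This point lies in $R$ and differs from $\Phi(t)$ for all $t>0$.

**Linear actions.** A linear action has at most one successor of type 1 and at most one of type 2. It satisfies $\sum_jG_jc_{s_j}=c_s$, and its reward is $c_so_s-\sum_jc_{s_j}D_jo_{s_j}$.

Bound coordinate $i$ of the minimum in $F_{s,a}$ by the entry of the type-$i$ successor, or by zero if there is none. This gives

$$Y\le\sum_j\frac{G_jc_{s_j}}{c_s}\Big(\frac{y_1^j}{\rho_j^2},\frac{y^j_2}{\rho_j}\Big).\tag{5}$$

By the sign column, equality holds when all $y^j\in Q$.

The map $y\mapsto(y_1/\rho^2,y_2/\rho)$ is a bijection of $R$ that sends $\Phi(\rho t)$ to $\Phi(t)$. Linear actions therefore have three properties.

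- **(L1)** Inputs in $R$ give an output in $R$.
- **(L2)** Inputs $\Phi(\rho_jt)\in Q$ give the output $\Phi(t)$.
- **(L3)** If inputs in $R$ give the output $\Phi(t)$ with $t>0$, then they equal $\Phi(\rho_jt)$. This follows from (E).

**Relays.** Let $v$ have type 0. A *relay to $v$* is a new state of any type and any scale $c\le\delta c_v$. Besides quit, it has one linear action, with a single edge to $v$ of probability $c/(\delta c_v)$. This edge has ratio 1.

### C.3 Generating a Parabolic Arc

**Lemma C.2.** *There is a finite system with a state $I$ of type 0 and scale $C=3/\delta$ such that, in local coordinates, every value at $I$ lies in $R$ and every point of $\Phi([0,1])$ is attained by a deterministic policy.*

*Proof.* Put $p=\eta/(n-2)$ and $c=C/(\delta pn^2)$. Both tend to zero as $n$ grows, so all probabilities and relay scales below are admissible for large $n$.

*Scaling.* Give $I$ a linear action with one edge, of probability $2p$, to a type-2 relay to $I$ of scale $2c$. The edge has ratio $n/2$ and gain $\delta pn^2/2=C/(2c)$, as required.

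Add a state $J$ of type 2 and scale $c$. It has a linear action with one edge, of probability $\eta/(\theta_1-1)$, to a type-1 relay to $I$. The ratio is $1/\theta_1$. The gain $G$ does not depend on $n$, and the relay has scale $c/G$.

*Segments.* For $1\le j\le n-2$, put $w_j(u)=(-2ju,u)$. The segment $w_j([1,2])$ lies in $Q$. Let $R_j$ be its downward closure.

Add states $W_j$ of type 2 and $W_j'$ of type 0, both of scale $c$. Each has actions $d=0,\dots,n-1$, with one edge of probability $1/(\delta n)$ to $W'_j$. Choose their rewards so that

$$Y\le\frac yn+\Big(1-\frac1n\Big)w_j\Big(1+\frac d{n-1}\Big),$$

with equality for $y\in Q$. These actions preserve $R_j$, and $R_j$ contains the quit points of both states. Action $d$ sends $w_j(u)$ to $w_j(1+(u-1+d)/n)$. The $n$ images of the segment thus cover the segment.

*Shears.* For each $j$, give $I$ an action with two edges of probability $p$, to $J$ and to $W_j$. Both successors have type 2 and scale $c$. Since $\eta=(n-2)p$ and $\delta pc=C/n^2$, the reward can be chosen so that

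$$Y\le\Psi_j(y,w):=\Big(\frac{y_1+w_1-j^2}{n^2},\ \frac jn+\frac{y_2+w_2+(n-2)\min(y_2,w_2)}{n^2}\Big).$$

Here $y=(y_1,y_2)$ and $w=(w_1,w_2)$ are the local inputs at $J$ and $W_j$. Equality holds when both lie in $Q$. In particular,

$$\Psi_j(\Phi(u),w_j(u))=\Phi\big((u+j)/n\big),\qquad u\in[1,2].\tag{6}$$

We claim that $\Psi_j(R\times R_j)\subseteq R$. By monotonicity, it suffices to take the inputs $\Phi(t)$ and $w_j(u)$ with $t\ge0$ and $u\in[1,2]$. Put $M=j+\min(t,u)$ and $e=|t-u|$. The claim becomes

$$(M+e/n)^2\le t^2+2ju+j^2.$$

- If $t\ge u$, the right side is $M^2+2ue+e^2$. The inequality follows from $M/n\le1\le u$.
- If $t<u$, the right side is $M^2+2je$. The left side is at most $M^2+2e(M+e)/n\le M^2+2e$, because $M+e=j+u\le n$.

*Applying Lemma C.1.* Use part (b) with local region $R_j$ at $W_j$ and $W'_j$, and with $R$ elsewhere. This proves the upper bound.

For part (c), assign $\Phi([0,1])$ to $I$ and its relays, $\Phi([0,2])$ to $J$, and $w_j([1,2])$ to $W_j$ and $W_j'$. At $I$, the linear action generates $\Phi([0,2/n])$, and (6) generates $\Phi([2/n,1])$. The remaining sets are generated by (L2) and by the covering of the segments. ∎

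### C.4 Simulating a Counter Machine

Consider a deterministic two-counter machine. Encode the counter values $(a,b)$ by the *code* $\theta_1^{-a}\theta_2^{-b}\in(0,1]$. Since $\theta_1$ and $\theta_2$ are coprime, the code determines the counters. For a code $t$, the number $\theta_it$ is a code exactly when counter $i$ is positive.

We extend the system of Lemma C.2 by *nodes*, which are states of type 0 and scale 1. A *rule* at a node is a list of one or two pairs $(v,\rho)$. Here $v$ is a node, $\rho\in\{1,\theta_1^{\pm1},\theta_2^{\pm1}\}$, and at most one ratio differs from 1.

We implement a rule as a linear action. For each pair, it has an edge of ratio $\rho$ to a fresh relay to $v$:

- For $\rho=1$, use type 0 and probability $1/3$.
- For $\rho=\theta_i$, use type 2 and probability $\eta/(\theta_i-1)\le1/3$.
- For $\rho=1/\theta_i$, use type 1 and probability $\eta/(\theta_i-1)$.

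Choose the relay scales so small that these edges have $\Sigma:=\sum_jG_jc_{s_j}<1$. Add an edge to $I$ of probability $(1-\Sigma)/3$. Since $\delta C=3$, the scale condition for a linear action holds.

The nodes are as follows.

- Nodes $H,H_1,H_2$ each have a terminal action with point $\Phi(1)$. Node $H$ also has the rules $[(H,\theta_1)]$ and $[(H,\theta_2)]$. Node $H_i$ has the rule $[(H_i,\theta_{3-i})]$.
- An instruction "increment counter $i$ and go to $\ell'$" is a node with the rule $[(H,1),(\ell',1/\theta_i)]$.
- An instruction "if counter $i$ is zero go to $\ell'$, otherwise decrement it and go to $\ell''$" is a node with the rules $[(H_i,1),(\ell',1)]$ and $[(H,1),(\ell'',\theta_i)]$.
- The halting instruction is a node whose only action is quit.

By (L1), we can extend the regions in the proof of Lemma C.2 by assigning $R$ to all new states. Thus all local values at nodes and relays lie in $R$. Say that a state *accepts* $t>0$ if some policy has local value $\Phi(t)$ there.

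**Lemma C.3.** *An instruction $\ell$ accepts the code of $(a,b)$ if and only if the machine runs forever from $(\ell,a,b)$. In that case a deterministic policy attains the value.*

*Proof.* Suppose that a node accepts $t$. By Lemma C.1(a) and (E), every action played there with positive probability has output $\Phi(t)$. If the action is terminal, then $t=1$ and the node is $H$, $H_1$ or $H_2$. If it implements a rule, apply (L3) to it and then repeat the argument at its relays. This shows that $v$ accepts $\rho t$ for every pair $(v,\rho)$ in the rule.

Accepted numbers are bounded, because values are bounded. Each rule at $H$, $H_1$ or $H_2$ at least doubles $t$, so repeating the preceding argument must end at a terminal action. Hence $H$ accepts only codes, and $H_i$ accepts only codes in which counter $i$ is zero. Every instruction rule includes one of these tests, so instructions accept only codes.

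Now let $\ell$ accept the code $t$ of $(a,b)$. Then $\ell$ is not the halting instruction. It cannot use the zero branch when the counter is positive, because $H_i$ would not accept $t$. It cannot use the decrement branch when the counter is zero, because $\theta_it$ would not be a code. Therefore the true next instruction accepts the true next code. By induction, the machine never halts.

For the converse, extend the sets used for Lemma C.1(c) in the proof of Lemma C.2. Assign the images under $\Phi$ of the following sets:

- all codes to $H$;
- the codes with counter $i$ equal to zero to $H_i$;
- the codes from which the machine runs forever from $\ell$ to each instruction $\ell$.

Give each new relay the set of its target. All these points lie in $\Phi([0,1])\subseteq Q$, which is the set assigned to $I$. By (L2), each point is generated by a terminal action, by the correct rule, or by a relay's action. Lemma C.1(c) applies. ∎

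### C.5 Proof of Theorem 5.1

We use two classical facts. For each recursively enumerable $K\subseteq\mathbb N$, some two-counter machine halts from counters $(2^x,0)$ exactly when $x\in K$ (Minsky, 1967). Also, there are disjoint recursively enumerable sets $K_0,K_1$ such that no decidable set contains $K_0$ and avoids $K_1$ (Rogers, 1967). In particular, $K_0$ is undecidable.

Given $x$, put $t=\theta_1^{-2^x}$ and $\lambda=(1,2t)$.

**Parts 1 and 2.** Build the instance for $K_0$ and start at its first instruction. Give this node an additional terminal action with point $(-5,2)$. The point lies in $R$ and off the parabola, so Lemma C.3 is unaffected. It makes the constraint $V_2\ge t$ strictly feasible.

All values at this node lie in $(4n,0)+R$, and maxima are attained. The following statements are therefore equivalent:

- The optimal value of (2) with $\tau_2=t$ is at least $4n-t^2$.
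- The Best-response value for $\lambda$ is at least $4n+t^2$.
- The node accepts $t$.
- $x\notin K_0$.

**Part 3.** Include the machines for both sets, with first instructions $\ell_0$ and $\ell_1$. Start at a new node with the rules $[(\ell_0,1)]$ and $[(\ell_1,1)]$.

At least one machine runs forever, so this node accepts $t$. The best responses are exactly the policies with local value $\Phi(t)$. By the first paragraph of the proof of Lemma C.3, any first action of such a policy implements a rule $[(\ell_e,1)]$ for which $\ell_e$ accepts $t$. Hence $x\notin K_e$.

An algorithm returning this action would make $\{x:e=1\}$ a decidable set that contains $K_0$ and avoids $K_1$. This is impossible.

**Other policy classes.** All witnessing policies above are deterministic. The values of deterministic policies form a compact set, as do the values of their mixtures. By (E), a mixture attains $\Phi(t)$ only if each of its components does. The three arguments therefore apply to both classes. ∎

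### C.6 Proof of Corollary 5.2

(i) Add a state $\top$ whose actions pay $(M,M)$ and nominally lead to $z$. Take $M>0$ larger than every coordinate stored by the witnessing policies. Center the total variation balls at $\tilde P_{s,a}=(1-\beta)P^o_{s,a}+\beta\top$.

Each ball at an original state contains the original contamination set. Thus no policy's value exceeds its value in the original instance.

Conversely, let $f$ be a function on states that is maximized at $\top$. Its minimum expectation over the ball is

$$\langle\tilde P_{s,a},f\rangle-\beta(\max f-\min f)=(1-\beta)\langle P^o_{s,a},f\rangle+\beta\min f.$$

Extend the stored vectors of Lemma C.1(c) by $(M,M)$ at $\top$. By this formula, they still solve the evaluation recursion. The witnessing policies keep their values, and all three reductions remain valid.

(ii) Take the instance for Part 1. Let $M>0$ bound its rewards, and define the costs $M-r_i\ge0$. Lower bounds on the two robust values become upper bounds on two worst-case costs. Use a zero objective, and add an absorbing state with zero costs, which corresponds to $r=(M,M)$.

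The new state can only enlarge the adversary's choices. Under quitting forever its value is nonnegative, so it changes none of the minima in Lemma C.1(c). Feasibility is again equivalent to $x\notin K_0$. ∎
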